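# A short proof of asymptotic normality for the semi-local likelihood estimator from group testing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou, and Kulasekera (2013) proposed a semi-local likelihood estimator of a prevalence curve from randomly pooled tests and derived its limiting normal distribution. We give a short, self-contained proof of their theorem. The score of each group is expanded about the exact conditional log-probability that the group tests negative, so that one law of large numbers yields the information matrix, the bias and the variance. The result holds under the original conditions (bounded group sizes, local smoothness, $Nh\to\infty$ and $Nh^5$ bounded) at points of positive prevalence, for a kernel that does not vanish identically on $[-1,1]$. The last two requirements are implicit in the original work. We show that at a zero of the prevalence the theorem can fail for groups of size two, but remains true if all groups have at least four members and the overall prevalence is positive.

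**Keywords:** asymptotic linear representation; local likelihood; pooled binary responses

**AMS Subject Classifications:** 62G08; 62G20

## 1. Introduction

When a population is screened for a rare infection, many assays can be saved by mixing specimens and testing each mixture once. The statistician then sees a covariate $X_{ij}$ for the $i$th member of the $j$th group, but not that member's binary status $Y_{ij}$. Only $Y_j^*=\max_iY_{ij}$ is reported, and the target is the prevalence curve $p(x)=P(Y=1\mid X=x)$.

Delaigle and Meister (2011) estimated $p$ by smoothing when groups are formed at random, and Delaigle and Hall (2012) treated groups with similar covariate values. For random groups of possibly unequal sizes, Wang, Zhou, and Kulasekera (2013), hereafter WZK, introduced a likelihood estimator. Their main result, Theorem 2.2, is its asymptotic normality, and theirs is the only proof of it that we know. That proof first obtains consistency from a cubic expansion of the likelihood and then expands the score. The mean of the score, the mean of the Hessian and the variance of the score are evaluated in turn, by way of multiple integrals over the members of a group that lie near $x$.

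In this paper, we shorten the proof by changing the point of expansion. The local model is only approximate, so the score at the true parameter is not centred, and most of the labour goes into finding its moments. We instead expand the term of each group about the exact conditional log-probability of a negative result. There the score is exactly centred and the information identity holds exactly. The approximation error becomes one more bounded regressor, and all three limits become instances of one lemma involving a one-dimensional integral.

The ingredients have precedents. Conditioning on truncated covariates, and sorting groups by the number of members near $x$, are due to WZK. Fan, Farmen, and Gijbels (1998) assess the bias of a local likelihood fit by restoring the approximation error to the linear predictor, which is the closest antecedent of our centring that we know. Trapping a maximiser inside a small sphere is classical; see Aitchison and Silvey (1958), Fahrmeir and Kaufmann (1985) and, for a recent version, Lerasle and Roche (2026, Lemma 3.1). Hjort and Pollard (1993) advocate using concavity to obtain consistency and normality together.

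Section 2 recalls the estimator and states the results. Section 3 compares the proof with the alternatives. The conditions, the notation and the complete proofs are in the appendices.

## 2. The semi-local likelihood estimator

Let $(X_{ij},Y_{ij})$, $1\le i\le n_j$, $1\le j\le J$, be independent copies of $(X,Y)$, where $X$ has density $f$. Put $N=\sum_jn_j$, $q=1-p$ and $g=\log q$. Fix a point $x$, a bandwidth $h=h_N$ and a symmetric continuous density $K$. We call $[x-h,x+h]$ the *window*, and write
$$
u_{ij}=\frac{X_{ij}-x}{h},\qquad I_{ij}=1\{|u_{ij}|\le1\},\qquad m_j=\sum_{i=1}^{n_j}I_{ij}.
$$
The design vector and the weight of the $j$th group are
$$
\tilde{\mathbf X}_j=\sum_{i=1}^{n_j}\big(I_{ij},\;I_{ij}(X_{ij}-x),\;1-I_{ij}\big)^\top,\qquad
\omega_j=\begin{cases}1,&m_j=0,\\ h^{-1}\prod_{i:I_{ij}=1}K(u_{ij})^{1/m_j},&m_j\ge1.\end{cases}
$$
The estimator $\hat\theta$ of WZK maximises
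$$
l(\theta)=\frac1N\sum_{j=1}^J\omega_j\Big\{(1-Y_j^*)\,\theta^\top\tilde{\mathbf X}_j+Y_j^*\log\big[1-\exp(\theta^\top\tilde{\mathbf X}_j)\big]\Big\}. \tag{1}
$$
Terms with coefficient zero are omitted. The domain of $l$ is thus the open convex set on which $\theta^\top\tilde{\mathbf X}_j<0$ whenever $\omega_jY_j^*>0$. If there is no unique maximiser, we set $\hat\theta=0$. The target is
$$
\theta^*=\big(g(x),\,g'(x),\,\log r_1\big)^\top,\qquad r_1=P\big(Y=0\;\big|\;|X-x|>h\big),
$$
and $p(x)$ is estimated by $\hat p(x)=1-\exp(\hat\theta_1)$.

Let $H=\operatorname{diag}\{1,h,1\}$ and $\delta=h^2+(Nh)^{-1/2}$. Conditions 1–4 are listed in Appendix 1. They require bounded group sizes, smoothness of $g$ and $f$ at $x$, $h\to0$, $Nh\to\infty$, $0<p(x)<1$ and a kernel with some mass on $[-1,1]$. Appendix 2 defines the matrices $V_0,V_1$, the vector $\mathrm{Bias}_\theta$ and a sum $\xi$ of independent centred vectors.

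Our first theorem contains the consistency theorem of WZK, and the second is their main theorem.

**Theorem 2.1.** *Under conditions 1–4, $l$ has a unique maximiser with probability tending to one, and*
$$
H(\hat\theta-\theta^*)=\mathrm{Bias}_\theta+V_0^{-1}\xi+o_p(\delta), \tag{2}
$$
*where $\xi=O_p\{(Nh)^{-1/2}\}$. In particular, $H(\hat\theta-\theta^*)\to_p0$.*

**Theorem 2.2.** *If conditions 1–4 hold and $Nh^5$ is bounded, then*
$$
\sqrt{Nh}\,\big\{H(\hat\theta-\theta^*)-\mathrm{Bias}_\theta\big\}\to_dN\big(0,\,V_0^{-1}V_1V_0^{-1}\big).
$$

**Corollary 2.3.** *Under the assumptions of Theorem 2.2,*
$$
\sqrt{Nh}\,\Big\{\hat p(x)-p(x)+q(x)\frac{g''(x)\mu_2}{2\mu_0}h^2\Big\}\to_d
N\Big(0,\;q(x)^2\,\frac{\nu_0}{\mu_0}\Big[\frac{c\mu_0+d}{\Delta}-\frac{b^2d\mu_0^2}{\Delta^2}\Big]\Big),
$$
*where $\Delta=a\mu_0(c\mu_0+d)-b^2\mu_0^2$ and the other constants are as in Appendix 2.*

*Remark 1.* WZK do not list $p(x)>0$ among their conditions. Their proof uses it, since it expands $l$ about $\theta^*$, which otherwise need not lie in the domain of $l$. Some such restriction is necessary. Appendix 5 gives an example with $p(x)=0$ and groups of size two that meets all their listed conditions and violates the conclusion of Theorem 2.2. It also shows that the theorem does hold when $p(x)=0$, provided that $P(Y=1)>0$ and all $n_j\ge4$.

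## 3. Discussion

The proof consists of one lemma, one scalar Taylor expansion of the score and the central limit theorem for bounded summands. The following parts of the original argument are no longer needed:

- the preliminary consistency proof;
- the expansion of the mean score, with its terms in $f'(x)$;
- the multiple integrals for groups with several members in the window;
- the separate moment calculations for the Hessian and for the variance;
- the case distinction for a singular $V_1$.

The representation (2) is a by-product. It holds without a bound on $Nh^5$ and uses smoothness only at the point $x$.

The standard way to shorten proofs of this type is the convexity method (Pollard 1991; Hjort and Pollard 1993), which Fan, Heckman, and Wand (1995) applied to local quasi-likelihood. The fixed point inequalities of Kuchibhotla (2018) are another option. Either would remove the first item above, at the cost of importing a uniform convergence theorem for convex functions or a fixed point theorem. Both take the limiting behaviour of the score and of the curvature as input, and for pooled data those limits are most of the work. Here they follow at once from Lemma A1 and the identities (A1), and the maximiser is located by elementary calculus.

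## Appendix 1. Regularity conditions

1. The group sizes lie in a fixed finite set. For each $n$ in this set, $nJ_n/N\to\gamma_n$, where $J_n$ is the number of groups of size $n$.
2. The function $g$ is twice differentiable at $x$, and $f$ is positive and continuous at $x$.
3. As $N\to\infty$, $h\to0$ and $Nh\to\infty$.
4. We have $0<p(x)<1$, and $K$ does not vanish identically on $[-1,1]$.

Conditions 1–3 and $p(x)<1$ follow from the assumptions in Appendices 1 and 2 of WZK. The requirement on $K$ is needed for the matrix $V_0^{-1}$ in their statement to exist. For $p(x)>0$, see Remark 1.

## Appendix 2. Notation

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $q_*=Eq(X)$. Since $0<q<1$ on a neighbourhood of $x$ of positive probability, $0<q_*<1$. Moreover, $r_1\to q_*$. Put $\mu_i=\int_{-1}^1u^iK(u)\,du$ and $\nu_i=\int_{-1}^1u^iK^2(u)\,du$. For $t<0$, put
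$$
\psi(t)=\frac1{1-e^t},\qquad v(t)=\frac{e^t}{1-e^t}.
$$
For each group size $n$, define
$$
V_{n0}=n\,v(n\log q_*),\qquad V_{n1}=f(x)\,v\big(g(x)+(n-1)\log q_*\big),\qquad z_n(u)=(1,u,n-1)^\top,
$$
and set
$$
(a,b,c)=\sum_n\gamma_nV_{n1}\,\big(1,\;n-1,\;(n-1)^2\big),\qquad d=\sum_n\gamma_nV_{n0}.
$$
(In Appendix 2 of WZK, $a$ is given the same formula as $d$. The Hessian computed in their Appendix 3 shows that the definition above is the intended one.) By the symmetry of $K$, their two matrices can be written as
$$
V_0=d\,\mathbf e_3\mathbf e_3^\top+\sum_n\gamma_nV_{n1}\int_{-1}^1z_nz_n^\top K\,du
=\begin{pmatrix}a\mu_0&0&b\mu_0\\0&a\mu_2&0\\b\mu_0&0&c\mu_0+d\end{pmatrix},
$$
$$
V_1=\sum_n\gamma_nV_{n1}\int_{-1}^1z_nz_n^\top K^2\,du
=\begin{pmatrix}a\nu_0&0&b\nu_0\\0&a\nu_2&0\\b\nu_0&0&c\nu_0\end{pmatrix}.
$$
The matrix $V_0$ is positive definite. Indeed, $t^\top V_0t=0$ forces $t_3=0$ because $d>0$, and then $a\mu_0t_1^2+a\mu_2t_2^2=0$ forces $t=0$.

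The bias is
$$
\mathrm{Bias}_\theta=\kappa h^2\mathbf e_1,\qquad \kappa=\frac{g''(x)\mu_2}{2\mu_0}.
$$
WZK write it as $\tfrac12g''(x)V_0^{-1}(a\mu_2h^2,\,Ch^3,\,b\mu_2h^2)^\top$, with a constant $C$ involving $f'(x)$. Since $V_0\mathbf e_1=\mu_0(a,0,b)^\top$, their vector is $\kappa h^2\mathbf e_1+O(h^3)$. As $\sqrt{Nh}\,h^3\to0$ when $Nh^5$ is bounded, the two versions of Theorem 2.2 are equivalent, whatever the value of $C$.

Finally, let $\mathcal F_j$ be the $\sigma$-field generated by $(I_{ij},I_{ij}X_{ij})$, $1\le i\le n_j$. Put $U_j=H^{-1}\tilde{\mathbf X}_j$ and
$$
\eta_j=\sum_{i=1}^{n_j}\big\{I_{ij}\,g(X_{ij})+(1-I_{ij})\log r_1\big\},\qquad
\varepsilon_j=1-Y_j^*\psi(\eta_j),\qquad
\xi=\frac1N\sum_{j=1}^J\omega_j\varepsilon_jU_j.
$$
Below, $O(\cdot)$ and $o(\cdot)$ denote nonrandom bounds that are uniform in $j$ and in the data.

## Appendix 3. Proof of Theorem 2.1

All the limits that we need come from the following law of large numbers.

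**Lemma A1.** *Assume conditions 1–3. Let $\phi_j$ be a function of the data of group $j$, possibly depending on $N$, with $\phi_j=O(1)$. Suppose that, for groups of size $n$,*
$$
E(\phi_j\mid\mathcal F_j)=\begin{cases}\phi_{n0}+o(1)&\text{if }m_j=0,\\ \phi_{n1}(u)+o(1)&\text{if }m_j=1\text{ and the covariate in the window is }x+hu,\end{cases}
$$
*where $\phi_{n0}$ is a constant and $\phi_{n1}$ is continuous on $[-1,1]$. Then, in mean square,*
$$
\frac1N\sum_{j=1}^J\omega_j\phi_j\to\sum_n\gamma_n\Big\{\frac{\phi_{n0}}n+f(x)\int_{-1}^1\phi_{n1}(u)K(u)\,du\Big\}.
$$

*Proof.* We have $\pi_h:=P(|X-x|\le h)=O(h)$ and $0\le\omega_j=O(1/h)$. For a group of size $n$, the event $m_j=0$ contributes $\phi_{n0}+o(1)$ to $E(\omega_j\phi_j)$. The event $m_j\ge2$ has probability $O(h^2)$, so it contributes $O(h)$. The event $m_j=1$ contributes
$$
n(1-\pi_h)^{n-1}\int_{-1}^1\{\phi_{n1}(u)+o(1)\}K(u)f(x+hu)\,du\to nf(x)\int_{-1}^1\phi_{n1}(u)K(u)\,du.
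$$
Since $J_n/N\to\gamma_n/n$, the mean converges to the stated limit. The case $\phi_j=1$ gives $E\omega_j=O(1)$, and hence $E\omega_j^2=O(1/h)$. By independence of the groups, the variance is $O\{1/(Nh)\}\to0$. ∎

**Step 1: exact centring.** Given $\mathcal F_j$, the members of group $j$ are independent. Each is negative with probability $q(X_{ij})$ if it lies in the window, and with probability $r_1$ otherwise. Hence $P(Y_j^*=0\mid\mathcal F_j)=e^{\eta_j}$. Put $D_j=Y_j^*\psi'(\eta_j)$. As $\psi'(t)=e^t\psi(t)^2$,
$$
E(\varepsilon_j\mid\mathcal F_j)=0,\qquad E(\varepsilon_j^2\mid\mathcal F_j)=E(D_j\mid\mathcal F_j)=v(\eta_j). \tag{A1}
$$
Define $R_j$ by $\eta_j=\theta^{*\top}\tilde{\mathbf X}_j+h^2R_j$. By condition 2,
$$
R_j=\tfrac12g''(x)\sum_iI_{ij}u_{ij}^2+o(1),\qquad \eta_j=m_j\,g(x)+(n_j-m_j)\log q_*+o(1).
$$
Both $g(x)$ and $\log q_*$ are finite and negative. So for large $N$ all the $\eta_j$ lie in a fixed compact subset of $(-\infty,0)$, and $U_j$, $R_j$, $\varepsilon_j$, $D_j$ and $h\omega_j$ are all $O(1)$.

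**Step 2: the three limits.** Up to $o(1)$, a group of size $n$ has the following values.

| | $U_j$ | $R_j$ | $h\omega_j$ | $v(\eta_j)$ |
|---|---|---|---|---|
| $m_j=0$ | $n\mathbf e_3$ | $0$ | $0$ | $V_{n0}/n$ |
| $m_j=1$ | $z_n(u)$ | $g''(x)u^2/2$ | $K(u)$ | $V_{n1}/f(x)$ |

Apply Lemma A1 entrywise to $D_jU_jU_j^\top$, to $D_jR_jU_j$ and to $h\omega_j\varepsilon_j^2U_jU_j^\top$. Their conditional means are read off from (A1) and the table, and we obtain
$$
\begin{aligned}
A&:=\frac1N\sum_j\omega_jD_jU_jU_j^\top\to_pV_0,\\
B&:=\frac1N\sum_j\omega_jD_jR_jU_j\to_p\tfrac12g''(x)\mu_2\,(a,0,b)^\top=\kappa V_0\mathbf e_1,\\
Nh\operatorname{Var}(\xi)&=E\Big[\frac1N\sum_j\omega_j\,\big(h\omega_j\varepsilon_j^2U_jU_j^\top\big)\Big]\to V_1.
\end{aligned} \tag{A2}
$$
The equality in the last line holds because the summands of $\xi$ are independent and, by (A1), centred. In particular, $\xi=O_p\{(Nh)^{-1/2}\}$ and $\xi+h^2B=O_p(\delta)$.

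**Step 3: the score equation.** Let $L(\alpha)=l(\theta^*+H^{-1}\alpha)$. At $\alpha$, the linear predictor of group $j$ in (1) is $\eta_j+s_j$, where $s_j=U_j^\top\alpha-h^2R_j$. Take $\rho=\delta^{2/3}$, so that $\delta=o(\rho)$ and $\rho^2=o(\delta)$.

On the ball $\|\alpha\|\le\rho$ we have $s_j=O(\rho)$. For large $N$, therefore, the ball lies in the domain of $L$, and $\psi''$ is uniformly bounded between $\eta_j$ and $\eta_j+s_j$. Expanding $\psi$ about $\eta_j$ gives, uniformly on the ball,
$$
\begin{aligned}
\nabla L(\alpha)&=\frac1N\sum_j\omega_jU_j\{1-Y_j^*\psi(\eta_j+s_j)\}
=\frac1N\sum_j\omega_jU_j\{\varepsilon_j-D_js_j+O(\rho^2)\}\\
&=\xi+h^2B-A\alpha+o_p(\delta).
\end{aligned} \tag{A3}
$$
The last equality uses $N^{-1}\sum_j\omega_j=O_p(1)$, which follows from Lemma A1.

By (A2) and (A3), $\alpha^\top\nabla L(\alpha)=-\alpha^\top V_0\alpha+o_p(\rho^2)$ uniformly on the sphere $\|\alpha\|=\rho$. Thus, with probability tending to one, $\alpha^\top\nabla L(\alpha)<0$ on the whole sphere and $A$ is positive definite.

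On this event $L$ increases as one moves inward from the sphere, so its maximum over the closed ball is attained at an interior point $\hat\alpha$, where $\nabla L(\hat\alpha)=0$. Since $\psi'>0$, the Hessian of $L$ at any point of its domain is $-A$ with each summand multiplied by a positive number, and so is negative definite. Hence $L$ is strictly concave, $\hat\alpha$ is its unique maximiser, and $\hat\alpha=H(\hat\theta-\theta^*)$. Putting $\alpha=\hat\alpha$ in (A3) and using (A2), we get
$$
\hat\alpha=A^{-1}\{\xi+h^2B+o_p(\delta)\}=V_0^{-1}\xi+\kappa h^2\mathbf e_1+o_p(\delta),
$$
which is (2). ∎

## Appendix 4. Proofs of Theorem 2.2 and Corollary 2.3

We use the following case of the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). Consider, for each $N$, a sum of independent centred random vectors whose norms are bounded by a nonrandom sequence tending to zero. If the covariance matrix of the sum tends to $\Sigma$, singular or not, then the sum converges in distribution to $N(0,\Sigma)$.

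The summands of $\sqrt{Nh}\,\xi$ are $(Nh)^{-1/2}(h\omega_j)\varepsilon_jU_j=O\{(Nh)^{-1/2}\}$. They are independent and centred, so (A2) gives $\sqrt{Nh}\,\xi\to_dN(0,V_1)$. Since $\sqrt{Nh}\,\delta=1+\sqrt{Nh^5}$ is bounded, Theorem 2.2 follows from (2) and Slutsky's lemma. ∎

For the corollary, note that
$$
\hat p(x)-p(x)=-q(x)\{\exp(\hat\theta_1-\theta_1^*)-1\}=-q(x)(\hat\theta_1-\theta_1^*)+O_p\{1/(Nh)\},
$$
so it remains to evaluate $[V_0^{-1}V_1V_0^{-1}]_{11}$. The second coordinate decouples in both matrices. Let $W$ be the block of $V_0$ on the first and third coordinates. The corresponding block of $V_1$ is $(\nu_0/\mu_0)(W-\operatorname{diag}\{0,d\})$, and the first row of $W^{-1}$ is $(c\mu_0+d,\,-b\mu_0)/\Delta$. Hence
$$
[V_0^{-1}V_1V_0^{-1}]_{11}=\frac{\nu_0}{\mu_0}\Big[\frac{c\mu_0+d}{\Delta}-\frac{b^2d\mu_0^2}{\Delta^2}\Big].\qquad∎
$$

## Appendix 5. Proof of the claims in Remark 1

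This appendix is not used in the proofs above.

**Failure for groups of size two.** Take $x=0$, $X\sim U[-1,1]$, $p(z)=z^2/2$, all $n_j=2$, $h=N^{-1/5}$ and the standard normal kernel. All the conditions listed by WZK hold, with $\theta_1^*=0$ and $g''(0)=-1$. Here $a=b=c$, so the asserted limiting variance of the first coordinate is $\nu_0/(a\mu_0^2)>0$.

A group is positive and has both covariates in $(0,h]$ with probability at least $h^4/24$, and the same is true for $[-h,0)$. As $Nh^4\to\infty$, groups of both kinds occur with probability tending to one. Every $\theta$ in the domain of $l$ then satisfies $2\theta_1+s\theta_2<0$ for some $s>0$ and also for some $s<0$, which forces $\theta_1<0$. Therefore
$$
P\Big\{\sqrt{Nh}\,\big(\hat\theta_1-\theta_1^*-\kappa h^2\big)\le\frac{\mu_2}{2\mu_0}\Big\}\to1,
$$
which rules out a normal limit with positive variance.

**Validity for groups of size at least four.** Keep the assumptions of Theorem 2.2, except that now $p(x)=0$, $q_*<1$ and all $n_j\ge4$. Since $g$ attains its maximum value $0$ at $x$, we have $p=O(h^2)$ on the window. Call a group *inner* if $m_j=n_j$, an event of probability $O(h^4)$. The expected number of positive inner groups is $O(Nh^6)\to0$.

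When no inner group is positive, the inner groups do not restrict the domain of $L$. They add to $\nabla L$ only the vector $N^{-1}\sum_{j\text{ inner}}\omega_jU_j$, which does not depend on $\alpha$. Its expected norm is $O(h^3)=o(\delta)$, so it is absorbed into the remainder in (A3).

Every other group has a member outside the window, so $\eta_j\le\log r_1\to\log q_*<0$ and the bounds of Step 1 hold for it. Restrict the sums defining $\xi$, $A$ and $B$ to these groups. Being inner is an $\mathcal F_j$-measurable event that implies $m_j\ge2$, so $\xi$ remains centred and Lemma A1 again gives the limits (A2). Step 3 and Appendix 4 now apply as written. ∎
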